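\documentclass[11pt,a4paper,oneside,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\newtheorem{As}[Thm]{Assumption}
\newtheorem{Prob}[Thm]{Problem}
\theoremstyle{remark}
\newtheorem{Rem}[Thm]{Remark}
\newtheorem{Ex}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Let}{\coloneqq}
\newcommand{\xd}{x^{\rm d}}
\newcommand{\yd}{y^{\rm d}}
\newcommand{\wdes}{w^{\rm d}}
\newcommand{\ud}{u^{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hb}{\bar h}
\newcommand{\Acl}{\mathcal{A}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\Qt}{\widetilde{\mathcal{Q}}}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\sat}{sat}

\title[Short Proofs for Robust Output Regulation]{Robust Output Regulation: Short Proofs of the Synthesis Theorem and of a Corrected Event-Triggered Bound}
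\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sarafraz, Proskurnikov, Tavazoei and Mohajerin Esfahani gave two theorems on practical output regulation of plants with box uncertainty and a bounded nonlinearity. Both start from the same matrix inequality. We derive their continuous-time theorem, with the same error bound, by evaluating this inequality at a single vector. A level-set argument then covers the aperiodic event-triggered implementation, with no Gr\"onwall estimate and no recursion over sampling instants. The event-triggered theorem needs three corrections: a matrix ordering must be reversed, the offset of the relative threshold must be accounted for, and one constant must not be squared when it is smaller than one. Counterexamples show that none of them can be omitted. We prove the corrected theorem with a larger sampling bound and an error bound that is no larger.
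\end{abstract}

\maketitle

%=====================================================================
\section{Introduction}
%=====================================================================
A regulator for an uncertain plant is often designed in continuous time and then run on a device that measures and actuates only occasionally. Sarafraz et al.~\cite{SPTM} treat both stages for plants whose linear part lies in a matrix box and whose nonlinearity is bounded. Their Theorem~3.3 turns a solution of a matrix inequality into a proportional-integral controller with an explicit regulation error. Their Theorem~4.2 bounds the admissible sampling interval and the error of an event-triggered emulation of that controller.\footnote{All numbering from \cite{SPTM}, and all comments on its statements, refer to the arXiv version dated June 2021.} This note has the following objective:
\begin{quote}
\emph{Prove both guarantees by a short argument from first principles, giving up nothing in the explicit constants unless a counterexample forces a change.}
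\end{quote}

\medskip\noindent\textbf{Related literature on robust control.}
The proof of \cite[Theorem~3.3]{SPTM} applies Young's inequality and the extended matrix cube theorem~\cite{BNR}, eliminates two families of auxiliary variables, and takes two rounds of Schur complements. Scalar multipliers for bounded uncertainty are classical~\cite{Petersen}, and conditions with one multiplier for each entry of an interval matrix appear in~\cite{MaoChu}. Our substitution is the elementary direction of the S-procedure~\cite{BEFB}, applied directly to the block matrix of~\cite{SPTM}.

\medskip\noindent\textbf{Related literature on event-triggered control.}
The triggering rule of~\cite{SPTM} extends those of~\cite{Tabuada,HDT}. Its analysis in~\cite{SPTM} sets up a differential equation for the inter-sample error, bounds the solution by an exponential, integrates the Lyapunov inequality over each sampling interval, and iterates the resulting recursion. We use Razumikhin's idea instead~\cite{Razumikhin,Teel}: the Lyapunov function has to decrease only when it is close to its recent maximum. This idea was applied to sampled-data systems in~\cite{TNK}; see~\cite{Hetel} for a survey of aperiodic sampling. These general techniques are not ours, but every statement we need is proved below. We know of no proof of the two theorems other than that in~\cite{SPTM}.

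\medskip\noindent\textbf{Our contributions.}
We work under the assumptions of~\cite{SPTM}, with a solution of its matrix inequality whose decay parameter $\alpha$ is positive.
\begin{enumerate}[label=$(\roman*)$]
\item \textbf{Synthesis from one identity:} A single substitution replaces all the matrix manipulations behind the continuous-time theorem (Lemma~\ref{lem.diss} and Theorem~\ref{thm.cont}). It also proves the rank condition on which the closed-loop equilibrium depends.
\item \textbf{Event-triggered control without recursion:} We bound the inter-sample error by speed times elapsed time and check the sign of one quadratic polynomial (Theorem~\ref{thm.event}). The result implies the corrected form of \cite[Theorem~4.2]{SPTM} with its explicit constants (Corollary~\ref{cor.source}).
\item \textbf{Necessity of the corrections:} As printed, \cite[Theorem~4.2]{SPTM} is false. We list three corrections (Remark~\ref{rem.corr}) and show that it remains false if any one is omitted. These counterexamples play no part in the proofs.
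\end{enumerate}

Section~\ref{sec.problem} fixes the setting. Sections~\ref{sec.cont} and~\ref{sec.event} prove the two theorems, and Section~\ref{sec.ex} contains the counterexamples.

\medskip\noindent\textbf{Notation.}
Norms are Euclidean or spectral, $(x,w)$ is a stacked column vector, and $e_i$ is a coordinate column vector. We write $[X]^\dagger=X+X^\top$, use $\preceq$ for the semidefinite order, and mark blocks determined by symmetry with~$*$.

%=====================================================================
\section{Problem Statement}\label{sec.problem}
%=====================================================================
The plant is
\begin{equation}\label{eq.plant}
\dot x=A^\star x+B^\star u+k^\star(x),\qquad y=Cx,
\end{equation}
with $x\in\R^{n_x}$, $u\in\R^{n_u}$, $y\in\R^{n_y}$ and a target $\yd\in\R^{n_y}$. As in~\cite{SPTM}, solutions are assumed to exist. They are locally absolutely continuous, and relations involving time derivatives hold almost everywhere. A controller achieves \emph{$\eps$-practical output regulation} if every solution satisfies
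\begin{equation}\label{eq.goal}
\sup_{t\ge0}\|x(t)\|<\infty,\qquad \limsup_{t\to\infty}\|y(t)-\yd\|\le\eps .
\end{equation}

\begin{As}[Uncertainty model]\label{as.main}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item The matrices $\Delta A\Let A^\star-A=[\delta a_{ij}]$ and $\Delta B\Let B^\star-B=[\delta b_{ik}]$ satisfy $|\delta a_{ij}|\le\bar a_{ij}$ and $|\delta b_{ik}|\le\bar b_{ik}$, where $A$, $B$, $A_b=[\bar a_{ij}]$ and $B_b=[\bar b_{ik}]$ are known.
\item $\|k^\star(x_1)-k^\star(x_2)\|\le k_b$ for all $x_1,x_2$.
\item Some pair $(\xd,\ud)$ satisfies $C\xd=\yd$ and $A^\star\xd+B^\star\ud+k^\star(\xd)=0$.
\end{enumerate}
\end{As}

\begin{Prob}
Under Assumption~\ref{as.main}, certify \eqref{eq.goal} with an explicit $\eps$ for (i) a continuous-time output controller and (ii) its sampled, event-triggered emulation.
\end{Prob}

%=====================================================================
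\section{Continuous-Time Control Design}\label{sec.cont}
%=====================================================================
\subsection{The controller and its equilibrium}
The controller of~\cite{SPTM} has state $w\in\R^{n_u}$ and reads
\begin{equation}\label{eq.ctrl}
\dot w=B_c(y-\yd),\qquad u=C_cw+D_c(y-\yd).
\end{equation}
Put $J\Let[\,I_{n_x}\ \ 0\,]$, $K\Let[\,D_c\ \ C_c\,]$ and
\begin{gather*}
\bar A\Let\begin{bmatrix}A&0\\0&0\end{bmatrix},\quad
\bar B\Let\begin{bmatrix}B&0\\0&I\end{bmatrix},\quad
\bar C\Let\begin{bmatrix}C&0\\0&I\end{bmatrix},\quad
F\Let\begin{bmatrix}D_c&C_c\\B_c&0\end{bmatrix},\\
\Acl\Let\begin{bmatrix}A^\star+B^\star D_cC&B^\star C_c\\B_cC&0\end{bmatrix}
=\bar A+\bar BF\bar C+J^\top(\Delta A\,J+\Delta B\,K\bar C).
\end{gather*}
Lemma~\ref{lem.diss} will show that $C_c$ is invertible. With $\wdes\Let C_c^{-1}\ud$ and $z\Let(x-\xd,w-\wdes)$, the closed loop then becomes
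\begin{equation}\label{eq.loop}
\dot z=\Acl z+J^\top d,\qquad d\Let k^\star(x)-k^\star(\xd),\qquad \|d\|\le k_b .
\end{equation}

\subsection{Closed-loop stability}
The design program of~\cite{SPTM} maximizes $\alpha/\zeta$ over the controller matrices, $P\succ0$, $\alpha\in\R$ and $\zeta,\kappa_{ij},\mu_{ik}>0$, subject to
\begin{equation}\label{eq.MI}
\mathcal L\Let\begin{bmatrix}
M+\sum_{i,j}\kappa_{ij}J^\top e_je_j^\top J&*&*&*&*\\
H_1^\top&G_1&*&*&*\\
\widetilde H_1^\top&0&G_2&*&*\\
H_2^\top&0&0&G_3&*\\
JP&0&0&0&-\zeta I
\end{bmatrix}\preceq0 .
\end{equation}
Here $i,j\le n_x$, $k\le n_u$, $M=[P\bar A+P\bar BF\bar C]^\dagger+\alpha I$, and
\[
G_1=\Diag\{-\kappa_{ij}\bar a_{ij}^{-2}\},\qquad
G_2=\Diag\{-\mu_{ik}\bar b_{ik}^{-2}\},\qquad
G_3=\Diag\{-\mu_{ik}^{-1}\}.
\]
Column $(i,j)$ of $H_1$ and column $(i,k)$ of $\widetilde H_1$ equal $PJ^\top e_i$, and column $(i,k)$ of $H_2$ equals $\bar C^\top K^\top e_k$.\footnote{This is \cite[(16)]{SPTM}, with the block sizes and indexing dictated by \cite[(22)--(23)]{SPTM}. Index pairs whose uncertainty bound is zero are omitted throughout.} We write
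\[
V(z)\Let z^\top Pz,\qquad \chi\Let\lambda_{\max}(P)/\lambda_{\min}(P),\qquad c\Let\|\bar C\|\ge1 .
\]

\begin{Lem}[Dissipation inequality]\label{lem.diss}
Under Assumption~\ref{as.main}(i), inequality \eqref{eq.MI} implies
\begin{equation}\label{eq.diss}
2z^\top P(\Acl z+J^\top d)\le-\alpha\|z\|^2+\zeta\|d\|^2\qquad\text{for all vectors }z,d .
\end{equation}
If moreover $\alpha>0$, then $C_c$ is invertible.
\end{Lem}

\begin{proof}
Let $\tilde x=Jz$, $\tilde u=K\bar Cz$ and
$\xi=\big(z,\ (\delta a_{ij}\tilde x_j)_{i,j},\ (\delta b_{ik}\tilde u_k)_{i,k},\ (\mu_{ik}\tilde u_k)_{i,k},\ d\big)$.
In $\xi^\top\mathcal L\xi$, the blocks $H_1$ and $\widetilde H_1$ contribute $2z^\top PJ^\top(\Delta A\tilde x+\Delta B\tilde u)$, while $H_2$ and $G_3$ together contribute $\sum_{i,k}\mu_{ik}\tilde u_k^2$. Hence
\begin{align*}
0\ge\xi^\top\mathcal L\xi={}&2z^\top P(\Acl z+J^\top d)+\alpha\|z\|^2-\zeta\|d\|^2\\
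&+\sum_{i,j}\kappa_{ij}\Big(1-\frac{\delta a_{ij}^2}{\bar a_{ij}^2}\Big)\tilde x_j^2
+\sum_{i,k}\mu_{ik}\Big(1-\frac{\delta b_{ik}^2}{\bar b_{ik}^2}\Big)\tilde u_k^2 .
\end{align*}
Both sums are nonnegative, which gives \eqref{eq.diss}. If $C_cw=0$, then $\Acl z=0$ for $z=(0,w)$, and \eqref{eq.diss} with $d=0$ gives $\alpha\|w\|^2\le0$.
\end{proof}

\begin{Thm}[Continuous-time regulation; {\cite[Theorem~3.3]{SPTM}}]\label{thm.cont}
Let Assumption~\ref{as.main} hold, and take any solution of \eqref{eq.MI} with $\alpha>0$, for instance an optimal one. Then the controller \eqref{eq.ctrl} achieves \eqref{eq.goal} with
\[
\eps=\eps_{\rm c}\Let k_b\|\bar C\|\sqrt{\frac{\zeta\,\lambda_{\max}(P)}{\alpha\,\lambda_{\min}(P)}} .
\]
If $k_b=0$, the closed loop is exponentially stable and $y(t)\to\yd$.
\end{Thm}

\begin{proof}
By \eqref{eq.loop} and \eqref{eq.diss}, $\dot V\le-\alpha V/\lambda_{\max}(P)+\zeta k_b^2$. Thus
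\[
\lambda_{\min}(P)\|z(t)\|^2\le V(z(t))\le e^{-\alpha t/\lambda_{\max}(P)}V(z(0))+\lambda_{\max}(P)\,\zeta k_b^2/\alpha .
\]
Since $\|y-\yd\|\le c\|z\|$, both claims follow.
\end{proof}

%=====================================================================
\section{Aperiodic Event-Triggered Robust Control}\label{sec.event}
%=====================================================================
Now the output is measured at instants $0=t_0<t_1<\cdots$, with $t_s\to\infty$ and $\hb\Let\sup_s(t_{s+1}-t_s)$. On $[t_s,t_{s+1})$ the controller is
\begin{equation}\label{eq.emul}
\dot w=B_c\big(y(t_s)-\yd\big),\qquad u=C_cw(t_j)+D_c\big(y(t_j)-\yd\big),
\end{equation}
where $t_j\le t_s$ is the latest update. The first update is at $t_0$. Fix a symmetric matrix $\Q$ and a \emph{center} $o\in\R^{n_u+n_y}$, and let $\psi\Let(w,y)-o$. After an update at $t_j$, the next one occurs at the first $t_s>t_j$ for which
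\begin{equation}\label{eq.trig}
v^\top\Q v\ge0,\qquad v\Let\big(\psi(t_j),\psi(t_s),1\big).
\end{equation}
For thresholds $q_0,q_1\ge0$, define the symmetric matrix $\Qt=\Qt(q_0,q_1)$ by
\[
v^\top\Qt v=\|\psi(t_s)-\psi(t_j)\|^2-q_0-q_1\|\psi(t_s)\|^2 ,
\]
as in \cite[(28)]{SPTM}, and call $\omega\Let\|(\wdes,\yd)-o\|$ the \emph{offset}. Algorithm~1 of~\cite{SPTM} is the case $o=0$, $w(0)=0$. We allow any $o$ and any $w(0)$.

Throughout this section, Assumption~\ref{as.main} holds and a solution of \eqref{eq.MI} with $\alpha>0$ is fixed. The constants we need are\footnote{In the notation of \cite[(30)]{SPTM}, $\vartheta=\vartheta_B$, $b^2=\varrho_B$ and $a^2+b^2c^2=\varrho_{AB}$. The product written $B_c\bar C$ there stands for $[\,B_c\ \ 0\,]\bar C$, whose norm is $\|B_cC\|$.}
\begin{gather*}
a\Let\|A\|+\|A_b\|,\qquad b\Let(\|\bar B\|+\|B_b\|)\|K\|,\qquad \varrho\Let a^2+(1+q_1)b^2c^2,\\
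\vartheta\Let\max_{|\Delta B|\le B_b}\|PJ^\top(B+\Delta B)K\|,\qquad \beta\Let\|P\|\|B_cC\|,\qquad \gamma\Let6\vartheta^2c^2+3\beta^2,\\
\sigma\Let\frac{\sqrt{q_1}}{1+2\sqrt{q_1}},\qquad D_0\Let\frac{\alpha^2\sigma(1-2\sigma)}{\chi}-2\vartheta^2c^2q_1 .
\end{gather*}
The entrywise bounds give $\|A^\star\|\le a$, $\|B^\star K\|\le b$ and $\vartheta\le\|P\|b$.

We use two lemmas. The first is a Razumikhin-type statement.

\begin{Lem}[Ultimate bound]\label{lem.level}
Let $z(\cdot)$ be locally absolutely continuous, $g$ continuous, and $r_*\ge0$. Suppose that, for every $s$ and almost every $t\in[t_s,t_{s+1})$,
\begin{equation}\label{eq.Vdot}
\dot V\le-\alpha\|z(t)\|^2+2g(R)\|z(t)\|+\zeta k_b^2\qquad\text{whenever }\|z\|\le R\text{ on }[t_s,t].
\end{equation}
If $\alpha r^2-2g(\sqrt\chi\,r)\,r-\zeta k_b^2>0$ for all $r>r_*$, then $z$ is bounded and $\limsup_{t\to\infty}\|z(t)\|\le\sqrt\chi\,r_*$.
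\end{Lem}

\begin{proof}
Let $W=\sqrt{V/\lambda_{\max}(P)}$, so that $W\le\|z\|\le\sqrt\chi\,W$. Given $r>r_*$, choose $\delta\in(0,r)$ so small that $\phi(\xi)=\alpha\xi^2-2g(\sqrt\chi(r+\delta))\xi-\zeta k_b^2$ is positive at $r-\delta$. Since $\phi$ is convex and $\phi(0)\le0$, it increases beyond $r-\delta$. Therefore
\begin{equation}\label{eq.drop}
\dot V\le-\phi(r-\delta)<0\quad\text{at time $t$, if }W(t)\ge r-\delta\text{ and }W\le r+\delta\text{ on }[t_s,t].
\end{equation}
First take $r>\max\{r_*,W(0)\}$. Then $W$ never reaches $r$, because by \eqref{eq.drop} it would be decreasing just before it first did so. Hence $z$ is bounded.

Next suppose that $r\Let\limsup W>r_*$. As $t_s\to\infty$, the last condition in \eqref{eq.drop} holds for all large $t$. From then on $V$ falls at a fixed rate whenever $W\ge r-\delta$, so $W$ eventually enters $[0,r-\delta]$ and stays there. This contradicts the definition of $r$.
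\end{proof}

The second lemma uses the zero diagonal block of $\Acl$. Its proof is a variant of the Wielandt--Kantorovich estimate \cite[Section~7.4]{HJ}.

\begin{Lem}[Decay is limited by the gain]\label{lem.gain}
$2\alpha^2\le\chi\vartheta^2$.
\end{Lem}

\begin{proof}
Take a unit vector $z=(0,w)$. Then $z^\top\Acl z=0$ and $\|P\Acl z\|=\|PJ^\top B^\star C_cw\|\le\vartheta$. Let $\theta$ be the harmonic mean of $\lambda_{\min}(P)$ and $\lambda_{\max}(P)$. By \eqref{eq.diss} with $d=0$,
\[
\alpha\le-2z^\top P\Acl z=-2z^\top(I-\theta P^{-1})P\Acl z\le2\,\frac{\chi-1}{\chi+1}\,\vartheta .
\]
Squaring and using $(\chi+1)^2\ge8(\chi-1)$ gives $2\alpha^2\le(\chi-1)\vartheta^2$.
\end{proof}

\begin{Thm}[Event-triggered regulation]\label{thm.event}
Let Assumption~\ref{as.main} hold, and take a solution of \eqref{eq.MI} with $\alpha>0$. Suppose that
\[
\Q\succeq\Qt(q_0,q_1)\qquad\text{and}\qquad D\Let D_0-\gamma\varrho\hb^2>0,
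\]
and put
\[
f_1\Let\frac{c^2(2\vartheta^2+\gamma b^2\hb^2)}{D},\qquad f_2\Let\frac{c^2(\gamma\hb^2+\sigma\alpha\zeta)}{D}.
\]
Then the controller \eqref{eq.emul}--\eqref{eq.trig} achieves \eqref{eq.goal}, where $\eps$ is the largest root of
\begin{equation}\label{eq.eps}
\eps^2=f_1\big(q_0+q_1\omega(\omega+2\eps)\big)+f_2k_b^2 .
\end{equation}
In particular, $\eps^2=f_1q_0+f_2k_b^2$ when $\omega=0$.
\end{Thm}

\begin{proof}
We check the two hypotheses of Lemma~\ref{lem.level} for
\[
g(R)\Let\vartheta\eta+\sqrt{3\gamma}\,\hb S,\qquad
\eta\Let\sqrt{q_0+q_1(cR+\omega)^2},\qquad
S\Let\|(aR,\ bcR,\ b\eta,\ k_b)\| .
\]

\emph{Step 1: the perturbation.} For $t\in[t_s,t_{s+1})$ the closed loop is
\[
\dot z=\Acl z+J^\top d+p,\qquad
p(t)=\begin{bmatrix}B^\star K\bar C\,(z(t_j)-z(t))\\ B_cC\,(x(t_s)-x(t))\end{bmatrix}.
\]
Let $\|z\|\le R$ on $[t_s,t]$. Either $j=s$, or \eqref{eq.trig} failed at $t_s$ and so $v^\top\Qt v\le v^\top\Q v<0$. In both cases $\|\bar C(z(t_j)-z(t_s))\|\le\eta$, whence
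\[
\|Pp(t)\|\le\vartheta\eta+(\vartheta c+\beta)\|x(t)-x(t_s)\|+\vartheta\|w(t)-w(t_s)\| .
\]
On $[t_s,t]$ we have $\dot x=A^\star(x-\xd)+B^\star K\bar Cz(t_j)+d$ and $\dot w=B_cC(x(t_s)-\xd)$, so
\[
\|\dot x\|\le aR+bcR+b\eta+k_b,\qquad \vartheta\|\dot w\|\le\|P\|\,b\,\|B_cC\|R\le\beta bcR .
\]
Multiplying these speeds by $t-t_s\le\hb$ and applying Cauchy--Schwarz twice, we obtain
\begin{align*}
\|Pp(t)\|&\le\vartheta\eta+\hb\big[\vartheta c\,(aR+bcR+b\eta+k_b)+\beta\,(aR+2bcR+b\eta+k_b)\big]\\
&\le\vartheta\eta+\hb\,(2\vartheta c+\sqrt7\beta)S\le g(R).
\end{align*}
Together with \eqref{eq.diss}, this proves \eqref{eq.Vdot}.

\emph{Step 2: the sign.} Note that $\sigma>0$, because $D>0$. For $r>0$ let $R=\sqrt\chi\,r$ and $\tau=\sigma\alpha r$. Lemma~\ref{lem.gain} gives $\vartheta\eta\ge\vartheta\sqrt{q_1\chi}\,r\ge\sqrt2\,\tau$, and hence $2\tau\vartheta\eta+\tau^2\le2\vartheta^2\eta^2$. Therefore
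\[
2\tau g(R)\le2\tau\vartheta\eta+3\tau^2+\gamma\hb^2S^2\le2\tau^2+2\vartheta^2\eta^2+\gamma\hb^2S^2 .
\]
With $\hat q=q_0+q_1\omega(\omega+2cR)$ we have $\eta^2=q_1c^2R^2+\hat q$ and $S^2=\varrho R^2+b^2\hat q+k_b^2$. Thus
\begin{align*}
\sigma\alpha\big(\alpha r^2-2g(R)r-\zeta k_b^2\big)
&\ge\alpha^2\sigma(1-2\sigma)r^2-2\vartheta^2\eta^2-\gamma\hb^2S^2-\sigma\alpha\zeta k_b^2\\
&=\frac{D}{c^2}\big((cR)^2-f_1\hat q-f_2k_b^2\big).
\end{align*}
By \eqref{eq.eps}, the last expression is positive when $cR>\eps$. Lemma~\ref{lem.level}, with $r_*=\eps/(c\sqrt\chi)$, shows that $z$ is bounded and $\limsup c\|z\|\le\eps$. This implies \eqref{eq.goal}.
\end{proof}

\begin{Rem}[A criterion without Step 2]
By the triangle inequality, $g(R)\le g(0)+g_1R$ with $g_1=\vartheta c\sqrt{q_1}+\sqrt{3\gamma\varrho}\,\hb$. If $\Q\succeq\Qt$ and $2\sqrt\chi\,g_1<\alpha$, then Step~1 and Lemma~\ref{lem.level} already give \eqref{eq.goal} with $\eps=c\sqrt\chi\,r_*$, where $r_*$ is the largest root of $(\alpha-2\sqrt\chi\,g_1)r^2=2g(0)r+\zeta k_b^2$. This covers $q_1=0$, for which the sampling bound of~\cite{SPTM} vanishes. Lemma~\ref{lem.gain} and Step~2 serve only to reach constants of the form used in~\cite{SPTM}.
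\end{Rem}

We now compare the constants. Let $\mathfrak e(h)=(e^{\vartheta_{AB}h}-1)/\vartheta_{AB}$ be the function in \cite[(30)]{SPTM}. The value of $\vartheta_{AB}$, which simplifies to $\max_{|\Delta A|\le A_b}\|A+\Delta A\|$, is immaterial here: we use only that $\mathfrak e$ is increasing and $\mathfrak e(h)\ge h$. For a parameter $\hat\varrho$, set $E\Let\mathfrak e(\hb)$ and
\begin{equation}\label{eq.printed}
\begin{gathered}
h_{\max}\Let\mathfrak e^{-1}\left(\sqrt{\frac{D_0}{6\vartheta^2c^2\big(\varrho+5(a^2+b^2c^2)\big)+3\beta^2\hat\varrho}}\right),\\
\eps_{\rm d}^2\Let\frac{c^4(2\vartheta^2+\gamma b^2E^2)\,q_0+(c^4\gamma E^2+c^2\sigma\alpha\zeta)\,k_b^2}{D_0-(6\vartheta^2c^2\varrho+3\beta^2\hat\varrho)E^2}.
\end{gathered}
\end{equation}
For $\hat\varrho=\varrho^2$ these are formulas (31)--(33) of~\cite{SPTM}, with terms collected.

\begin{Cor}[Corrected form of {\cite[Theorem~4.2]{SPTM}}]\label{cor.source}
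Let Assumption~\ref{as.main} hold, and take a solution of \eqref{eq.MI} with $\alpha>0$. Let $\Q\succeq\Qt(q_0,q_1)$, $\omega=0$ and $\hat\varrho\ge\varrho$. If $\hb\le h_{\max}$, then \eqref{eq.goal} holds with $\eps=\eps_{\rm d}$.
\end{Cor}

\begin{proof}
Since $\hb\le h_{\max}$, the denominator of $\eps_{\rm d}^2$ is at least $30\vartheta^2c^2(a^2+b^2c^2)E^2$. This is positive, as $\|P\|b\ge\vartheta>0$ by Lemma~\ref{lem.gain}. The denominator is at most $D$, because $E\ge\hb$ and $\hat\varrho\ge\varrho$. So Theorem~\ref{thm.event} applies, and $c\ge1$ gives $f_1q_0+f_2k_b^2\le\eps_{\rm d}^2$.
\end{proof}

\begin{Rem}[The three corrections]\label{rem.corr}
Corollary~\ref{cor.source} departs from the printed statement in three places.
\begin{enumerate}[label=(\alph*)]
\item \emph{Ordering.} The printed hypothesis is $\Q\preceq\Qt$. Bounding the error when the test \eqref{eq.trig} fails requires $\Q\succeq\Qt$.
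\item \emph{Offset.} The proof in~\cite{SPTM} uses $\|\psi(t_s)\|\le c\|z(t_s)\|$, which presupposes $\omega=0$. Theorem~\ref{thm.event} covers every offset under the same sampling condition, and so applies to the implementable choice $o=0$. Only the error bound changes, as in \eqref{eq.eps}.
\item \emph{Square.} If $\varrho\ge1$, the printed choice $\hat\varrho=\varrho^2$ is admissible and the constants are recovered exactly. This holds whenever $\|A\|\ge1$, as in the numerical example of~\cite{SPTM}. If $\varrho<1$, we take $\hat\varrho=\varrho$ and do not claim the printed constants, for which the theorem can fail.
\end{enumerate}
\end{Rem}

%=====================================================================
\section{Examples}\label{sec.ex}
%=====================================================================
We show that each correction in Remark~\ref{rem.corr} is needed even after the other two are made. In both examples $q_0=0$, $w(0)=0$, $y=x$ and $A_b=B_b=0$. Inequality \eqref{eq.MI} holds strictly, so the conclusions persist for small positive boxes.

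\begin{Ex}[Ordering and offset]
For $\theta\in\{0,1\}$ and $\yd=(\theta,0)$, consider the plant and controller
\[
\dot x_1=-x_2,\qquad \dot x_2=x_1-\theta+u,\qquad \dot w=y_1-\theta,\qquad u=w-2y_2 .
\]
Here $k_b=0$, $\wdes=0$ and $\varrho\ge1$. The characteristic polynomial $\lambda^3+2\lambda^2+\lambda+1$ of $\Acl$ is Hurwitz, so \eqref{eq.MI} has a strict solution with $\alpha>0$. Choose $q_1>0$ so small that $D_0>0$. Let $o=0$ and $t_s=2\pi s/n$, with $n\ge2$ so large that $\hb\le h_{\max}$. The printed bound is $\eps_{\rm d}=0$.

Start the emulation from $x(0)=(\theta+\delta,0)$ with $0<\delta<1$. Until the next update,
\[
u=0,\qquad y(t)-\yd=\delta(\cos t,\sin t),\qquad |w|\le2\pi\delta .
\]
If $\theta=0$, then $\omega=0$, and a negative definite $\Q\preceq\Qt$ never triggers. If $\theta=1$ and $\Q=\Qt$, no update is triggered provided $(4+4\pi^2)\delta^2<q_1(1-\delta)^2$. In both cases $\|y-\yd\|\equiv\delta>\eps_{\rm d}$. Hence (a) and (b) are needed.
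\end{Ex}

\begin{Ex}[The square]
For small $\nu>0$, take $\yd=0$ and
\[
A=\nu\begin{bmatrix}-\nu&-1&0\\1&-\nu&0\\0&0&-\nu\end{bmatrix},\qquad
B=\begin{bmatrix}0\\1\\1\end{bmatrix},\qquad
k^\star(x)=\nu^2\begin{bmatrix}\sat x_1\\ \sat x_2\\0\end{bmatrix}+\nu mB,
\]
where $\sat$ is the projection onto $[-2,2]$ and $m$ is chosen below. The controller is $\dot w=\nu(y_1-\nu y_2)$, $u=\nu^2(w-y_2)$. Then $k_b=4\sqrt2\,\nu^2$, $\xd=0$ and $\wdes=-m/\nu$. Let $\Q=\Qt$ and $o=(\wdes,0)$, so that $\omega=0$.

The form $V(z)=z_1^2+z_2^2+z_3^2+(z_4-z_2)^2$ does not depend on $\nu$ and satisfies
\[
2z^\top P\Acl z=-2\nu^2V+2\nu^2(z_4-z_2)(z_2+z_3)\le-(2-\sqrt2)\nu^2V .
\]
So \eqref{eq.MI} holds strictly with $\alpha=\zeta^{-1}=\alpha_0\nu^2$, for a small constant $\alpha_0>0$. As $\nu\to0$, the quantities $a,\beta,\vartheta_{AB}$ have exact order $\nu$, and $b,\vartheta,\varrho,\gamma$ have exact order $\nu^2$. For a small fixed $q_1>0$, $D_0$ is a positive multiple of $\nu^4$.

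Use the printed value $\hat\varrho=\varrho^2$. In \eqref{eq.printed}, the denominator under the square root and the coefficient $6\vartheta^2c^2\varrho+3\beta^2\hat\varrho$ then have order $\nu^6$. Let $\hb=\ell/\nu$ with $\ell=2\pi/n$, so that $E=O(\ell/\nu)$. We can thus fix $n\ge2$, independently of $\nu$, such that $\hb\le h_{\max}$ and the denominator of $\eps_{\rm d}^2$ is at least $D_0/2$. Its numerator is $O(\nu^4)$, so $\eps_{\rm d}=O(1)$.

Let $\nu t_s$ run through the nonnegative multiples of $\ell$ and the points $\ell/2+2\pi i$, $i=0,1,\dots$. Choose $m$ as the sampled mean of $\cos\nu t-\nu\sin\nu t$:
\[
m\Let\frac1{2\pi}\sum_{\nu t_s<2\pi}\nu(t_{s+1}-t_s)(\cos\nu t_s-\nu\sin\nu t_s)
=-\frac{\ell}{4\pi}\Big(1-\cos\frac\ell2+\nu\sin\frac\ell2\Big).
\]
Then $|m|\le1$, and $m$ stays away from zero as $\nu\to0$. Start from $x(0)=(1-m,0,m/\nu)$. Until the next update,
\[
u=0,\qquad x(t)=(\cos\nu t-m,\ \sin\nu t,\ m/\nu),
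\]
and the choice of $m$ makes $w$ periodic, with $|w|\le6\pi$. So $\|\psi(t_s)-\psi(0)\|$ is bounded uniformly in $\nu$, whereas $q_1\|\psi(t_s)\|^2\ge q_1m^2/\nu^2$. For small $\nu$ no update is ever triggered, and $\|y(t)\|\ge|m|/\nu>\eps_{\rm d}$ for all $t$. Hence (c) is needed.
\end{Ex}

%=====================================================================
\section{Conclusion}
%=====================================================================
Both guarantees of~\cite{SPTM} rest on the dissipation inequality \eqref{eq.diss}, which is the design constraint evaluated at one vector. Integrating it gives the continuous-time theorem. Adding a speed bound and a level-set argument gives the event-triggered theorem in its corrected form, with a larger sampling bound and with the offset of the trigger made explicit.

\end{document}
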